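\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}

\title{\textbf{Joint Clustering and Synchronization on the Sphere:\\ Curvature and the Computational Threshold for Class Averaging}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint clustering and synchronization uses the consistency of alignments along cycles to discard wrong neighbors. In cryo-electron microscopy the correct alignments are modeled by parallel transport on a sphere, so they are consistent only up to the enclosed area. We determine how much this approximate consistency helps an efficient algorithm. Suppose that each of $n$ images has $m=n^\mu\le\sqrt n$ true neighbors, and that the observed graph gives it about $m$ random neighbors and only a few true ones. Spectral analysis asks for $\sqrt m$ correct edges per image. We show that the threshold is $m^{\mu/(2-\mu)}$. Above this exponent, a polynomial-time algorithm recovers all neighborhoods and alignments. Below it, all estimators of degree $n^{c}$ fail, even if they use every frequency and the correct alignments are noiseless. In the flat block model with noiseless alignments any positive exponent suffices, so the barrier is caused by curvature. We also obtain the threshold for noisy alignments and mixtures of many molecules.
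\end{abstract}

\section{Introduction}

Class averaging in cryo-electron microscopy (cryo-EM) starts from a graph whose nodes are noisy projection images. An edge proposes that two images show the same molecule from nearly the same direction, and it carries the in-plane rotation that aligns them best. Many edges are wrong. Their alignments are essentially random, whereas correct alignments nearly multiply to the identity around a short cycle. How many wrong edges can an efficient algorithm tolerate by using this \emph{cycle consistency}?

Fan, Khoo and Zhao~\cite{FKZ} studied this question in a stochastic block model with rotations on the edges. They proved that a semidefinite program using the alignments succeeds where clustering of the graph alone cannot. Later work developed spectral~\cite{FKZ2}, non-convex~\cite{CCS} and multi-frequency~\cite{WZ} methods, and found information limits for finite groups~\cite{FZ}. The block model is \emph{flat}: correct alignments are exactly consistent.

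The geometry behind the application is curved. In the model of Singer, Zhao, Shkolnisky and Hadani~\cite{SZSH}, viewing directions lie on a sphere, true neighbors lie in a small cap, and correct alignments are parallel transports. The spectral methods for this model~\cite{SZSH,HS,FGZ} need a signal eigenvalue to exceed the norm of a random matrix. This asks for the number of correct edges at a node to exceed the square root of the number of wrong ones, a condition we call the \emph{spectral benchmark}. To our knowledge, the limit of efficient recovery in this model has not been identified.

The closest threshold results concern models without curvature. For graphs without alignments, the square-root barrier can be crossed when there are more than $\sqrt n$ communities~\cite{CMSW}. Carpentier, Giraud and Verzelen~\cite{CGV1,CGV2} proved matching bounds there, at the log-density threshold of Bhaskara et al.~\cite{BCCFV}. Mao, Wein and Zhang~\cite{MWZ} found the recovery threshold for a geometric graph on a circle when the two edge densities are comparable. For synchronization with Gaussian noise, low-degree bounds show that a limited number of additional frequencies does not move the spectral threshold~\cite{KBK,Li}.

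\subsection{Our contributions}

Suppose a node has $n^\mu$ true neighbors, $n^\alpha$ correct edges and $n^\beta$ wrong edges. Let the caps have area of order $n^{-\rho}$, and let the correct alignments have error of order $n^{-\gamma}$. We identify the threshold
\begin{equation}\label{eq:star}
\alpha_*=\beta\,\min\Big\{\frac12,\ \frac{\mu}{1+\gamma_*}\Big\},
\qquad
\gamma_*=\begin{cases}\min\{\gamma,\rho\}&\text{on the sphere},\\ \gamma&\text{in the flat model}.\end{cases}
\end{equation}
(1) If $\alpha>\alpha_*$, the communities, neighborhoods and alignments can be recovered in polynomial time (Theorem~\ref{thm:alg}). (2) If $\alpha<\alpha_*$ and $\gamma=\gamma_*$, estimators of degree $n^c$ fail. (3) On the sphere they also fail for $\gamma>\rho$, including noiseless alignments, under an explicit sparsity condition (Theorem~\ref{thm:low}). In that range, precision finer than the area of a cap does not lower the threshold.

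Statement (3) has no counterpart in block models. A noiseless alignment is a deterministic function of two orientations, so its likelihood ratio is singular, and the only randomness that hides it comes from the unknown viewing directions. We prove that the joint law of the alignments on a sparse graph nevertheless has a density in $L^{1+t}$, with essentially the bound that independent noise of size $n^{-\rho}$ would give (Lemma~\ref{lem:curv}).

For one molecule, noiseless alignments, and $m=n^\mu\le\sqrt n$ true neighbors and wrong edges per image, the results compare as follows.
\begin{center}
\begin{tabular}{lc}
\toprule
&Correct edges per image\\
\midrule
Spectral benchmark&$m^{1/2}$\\
Low-degree methods that ignore the alignments&at least $m^{\mu}$\\
\textbf{Threshold on the sphere}&$m^{\mu/(2-\mu)}$\\
Exhaustive search for the correct edges, on the sphere&any $m^{\epsilon}$\\
Polynomial time in the flat model&any $m^{\epsilon}$\\
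\bottomrule
\end{tabular}
\end{center}
Our thresholds are sharp in the exponent. As usual, a low-degree bound is evidence of hardness and does not exclude every polynomial-time algorithm.

\subsection{Organization}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results and derives them from several lemmas, and Section~\ref{sec:end} lists open problems. Appendix~\ref{app:tech} contains the combinatorial and geometric estimates. Appendix~\ref{app:proofs} completes the proofs.

\subsection{Notations}
We write $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the operator and Frobenius norms. Integrals over rotations use Haar probability measure. A graph $H$ is identified with its edge set, and $V(H)$ is its node set. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters. We write $a\asymp b$ if $cb\le a\le Cb$, and always take $n$ sufficiently large.

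\section{The probabilistic model and problem formulation}\label{sec:model}

Each node $i\in[n]$ has an independent uniform state $X_i=(\kappa(i),\bm R_i)$, where $\kappa(i)\in[K]$ is its community. Nodes in different communities are at distance $\infty$. Two nodes are \emph{neighbors}, written $i\sim j$, if $\dist(i,j)\le r$. The true alignments $\bm T_{ij}$ take values in $G=\SO(d)$, with $d\ge2$ fixed.

\begin{itemize}
\item \emph{Flat model}~\cite{FKZ}. Here $\bm R_i\in\SO(d)$ and $r=0$. Within a community, $\dist(i,j)=0$ and $\bm T_{ij}=\bm R_i\bm R_j^\top$.
\item \emph{Spherical model} (\cite{SZSH} when $K=1$). Here $d=2$, $\bm R_i\in\SO(3)$, and $r=n^{-\rho/2}$ with $\rho>0$. The last column of $\bm R_i$ is the viewing direction, and the first two form a tangent frame. Within a community, $\dist(i,j)$ is the spherical distance between the views. The rotation $\bm T_{ij}$ expresses frame $j$ in frame $i$ after parallel transport along the shortest geodesic.
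\end{itemize}
We use three properties of both models.
\begin{enumerate}
\item[(P1)] $\bm T_{ji}=\bm T_{ij}^{-1}$. The group $G$ acts on each state, preserving its law and all distances. Acting by $g$ on $X_i$ and by $g'$ on $X_j$ changes $\bm T_{ij}$ to $g\bm T_{ij}g'^{-1}$.
\item[(P2)] Permutations of the communities and global rotations act transitively on the states. These \emph{symmetries} preserve distances and alignments.
\item[(P3)] If $i_0\sim i_1\sim\dots\sim i_\ell$ and $\ell r\le1$, then $\|\bm T_{i_0i_1}\cdots\bm T_{i_{\ell-1}i_\ell}-\bm T_{i_0i_\ell}\|\le C\ell^2r^2$.
\end{enumerate}
On the sphere, (P3) follows by triangulating from $i_0$, since transport around a triangle is rotation by its signed area.

Given the states, the blocks of the observation matrix are independent for $i<j$, with
\begin{equation}\label{eq:obs}
\bm A_{ij}=\bm A_{ji}^\top=\begin{cases}
\bm N_{ij}\bm T_{ij}&\text{with probability }p\,\one\{i\sim j\}\quad\text{(an \emph{inlier})},\\
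\mathrm{Unif}(G)&\text{with probability }q\quad\text{(an \emph{outlier})},\\
\bm0&\text{otherwise}.
\end{cases}
\end{equation}
The noise $\bm N_{ij}$ is uniform on the ball $\{g:\|g-\bm I\|\le\sigma\}$ of Haar measure $n^{-\gamma}$. Here $\gamma\in(0,\infty]$, and $\gamma=\infty$ means that there is no noise. Put $h=\PP\{1\sim2\}$ and $m=nh$. We use the scaling
\[
m\asymp n^\mu,\qquad pm=n^\alpha,\qquad qn=n^\beta,\qquad 0<\alpha<\mu\le1,\quad 0<\beta<1,
\]
with fixed, known exponents. On the sphere $h\asymp r^2/K$. We define $\gamma_*$ and $\alpha_*$ by~\eqref{eq:star}, and set $L=n^{\gamma_*}$.

\subsection{Problem formulation}

An algorithm achieves \emph{local recovery} if, with probability $1-o(1)$, it returns a set of pairs $\mathcal N$ and estimates $\hat{\bm T}_{ij}$ such that
\begin{equation}\label{eq:goal}
\{ij:i\sim j\}\subseteq\mathcal N\subseteq\{ij:\dist(i,j)\le Cr\},
\qquad
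\max_{ij\in\mathcal N}\|\hat{\bm T}_{ij}-\bm T_{ij}\|\le n^{-c}.
\end{equation}
This is the input that class averaging needs. Since $m\asymp n^\mu$, the neighbor graph of every community is connected with high probability, and the components of $\mathcal N$ are then exactly the communities.

For lower bounds we use \emph{coordinate degree}; see~\cite{Kun}. A function $f(\bm A)$ has degree at most $D$ if it is a finite sum of square-integrable functions, each depending on at most $D$ blocks $\bm A_{ij}$ with $i<j$. This class contains polynomials of degree $D$ in arbitrarily many representations of the alignments. It also contains counts of subgraphs with at most $D$ edges that pass any given consistency test.

\section{The computational threshold}\label{sec:main}

\subsection{Recovery above the threshold}

\begin{theorem}\label{thm:alg}
In either model, if $\alpha>\alpha_*$, then local recovery is achievable in polynomial time. This remains true if each pair has its own outlier probability $q_{ij}\le q$, depending on the states.
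\end{theorem}

The last sentence covers the convention of~\cite{FKZ}, in which outliers occur only between communities.

\subsubsection{The sketch of proof}\label{sec:alg}

\paragraph{Step 1: Discretize the rotations and choose a test graph.}
First suppose $\alpha/\mu>\beta/(1+\gamma_*)$. If $\gamma_*=\infty$, replace it by a finite value for which this still holds. Let $\omega=L^{-1/\dim G}$, so that $\sigma+r^2\le C\omega$. Fix a maximal $\omega$-separated set $\mathcal G\subset G$, which has at most $CL$ elements. Given labels $g_i,g_j\in\mathcal G$, call an observed edge \emph{consistent} if
\[
\|\bm A_{ij}-g_ig_j^{-1}\|\le C_0\omega .
\]
By (P3), a large constant $C_0$ has the following property. If a node $u$ and its neighbors $i$ receive the labels nearest to $\bm T_{iu}$, then all inliers among them are consistent. We call this the \emph{labeling at $u$}.

Choose positive integers $k<\ell$ and $\epsilon>0$ such that $\tau=1-k/\ell$ satisfies
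\begin{equation}\label{eq:tau}
\tau\mu+\epsilon<\alpha,\qquad \beta+2\epsilon<\tau(1+\gamma_*).
\end{equation}
The test graph is a caterpillar, as in~\cite{BCCFV}. Its \emph{backbone} is the path $1,\dots,k$. Backbone node $i$ has
\[
\lfloor i\ell/k\rfloor-\lfloor(i-1)\ell/k\rfloor-1+\one\{i=1\}
\]
legs, each ending at a separate \emph{root}. There are $\ell$ edges and $\ell-k+1\ge2$ roots.

\paragraph{Step 2: Accept the tuples that have many consistent copies.}
Subsample the observed edges so that the inlier probability becomes $p'=m^{-k/\ell}n^{\epsilon/\ell}$. This is at most $p$ by~\eqref{eq:tau}. Consider a tuple of distinct nodes $u_1,\dots,u_{\ell-k+1}$ with labels in $\mathcal G$, to be used as roots. A \emph{copy} is a placement of the backbone on distinct other nodes, with labels in $\mathcal G$, for which all $\ell$ edges are present and consistent. Accept the labeled tuple if it has $J_0$ copies with disjoint backbones. For each accepted tuple, put $u_1u_2$ in $\mathcal N$ with estimate $g_{u_1}g_{u_2}^{-1}$.

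\begin{lemma}\label{lem:cat}
For a sufficiently large constant $J_0$, this procedure achieves local recovery.
\end{lemma}

\paragraph{Step 3: Use paths above the spectral benchmark.}
In the remaining regime we use sums over self-avoiding paths, following~\cite{HSt,MWZ}.

\begin{lemma}\label{lem:path}
If $\alpha>\beta/2$, then local recovery is achievable in polynomial time.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
If $\alpha>\alpha_*$, one of the two lemmas applies. Step~2 enumerates a bounded number of nodes and labels, so it takes polynomial time. The proofs of both lemmas use $q$ only as an upper bound on the outlier probabilities.
\end{proof}

\subsection{Failure of low-degree estimators below the threshold}

\begin{theorem}\label{thm:low}
Consider~\eqref{eq:obs} with $\alpha<\alpha_*$. In the spherical model with $\gamma\in(\rho,\infty]$, assume also that
\begin{equation}\label{eq:sparse}
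\alpha<\max\Big\{\frac\mu4,\ \frac{\min\{\mu,\beta\}}3\Big\}.
\end{equation}
There is $c>0$ with the following property. Let $x=x(X_1,X_2)$ be invariant under the symmetries, with $|x|\le1$ and $\E x=0$. Then every $f$ of degree at most $n^c$ satisfies
\begin{equation}\label{eq:low}
(\E fx)^2\le n^{-1-c}\,\E f^2 .
\end{equation}
\end{theorem}

For example, $x$ can be an entry of the clean block $\bm M^*_{12}=\one\{1\sim2\}\bm T_{12}$, or the centered indicator of $\dist(1,2)\le Cr$. When $K\ge2$, it can be the centered indicator of $\kappa(1)=\kappa(2)$. In each case $\E x^2\ge cm/n$, so the squared correlation of $f$ with $x$ is $o(1/m)$.

\subsubsection{The sketch of proof}

Assume for now that $\gamma<\infty$, and let $\varphi$ be the noise density. Given the states, the nonzero part of the law of $\bm A_e$ has density $q(1+wS_e)$, where
\[
S_{ij}(y)=h^{-1}\one\{i\sim j\}\,\varphi(y\bm T_{ij}^{-1}),\qquad w=ph/q=n^{\alpha-\beta}.
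\]

\paragraph{Step 1: Reduce to extensions of a set with known states.}
An \emph{extension} $(U,B)$ consists of a node set $U$ and a nonempty graph $B$, each of whose components meets $U$. Its new nodes are $V=V(B)\setminus U$, so $|B|\ge|V|$. We always require $|B|\le D$ and $|U\cup V|\le D+1$. For $y\in G^B$ and $F\subseteq B$, put
\[
W_U(F)=\E\Big[\prod_{e\in F}wS_e(y_e)\,\Big|\,X_U\Big],\qquad Z_U(B)=\sum_{F\subseteq B}W_U(F),
\]
\[
\cost(U,B)=n^{|V|}q^{|B|}\sup_{X_U}\int\frac{W_U(B)^2}{Z_U(B)}\,dy .
\]
The next lemma uses the estimation framework of~\cite{SW} and a form of the dual certificate of Sohn and Wein~\cite{SoW}.

\begin{lemma}\label{lem:crit}
Suppose $\cost(U,B)\le\zeta^{2|B|}$ for all extensions, where $0<\zeta\le1/(8D^2)$. Then $(\E fx)^2\le128D^4\zeta^2n^{-1}\E f^2$ for all $f$ of degree at most $D$.
\end{lemma}

\paragraph{Step 2: Bound a fractional moment.}
Write $J_{U,B}=W_U(B)/w^{|B|}$. For suitable $t\in(0,1)$ we seek the bound
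\begin{equation}\label{eq:mom}
\sup_{X_U}\int J_{U,B}^{1+t}\,dy\le(CD)^{C|B|}\Big(\frac{L^t}{h^{1+t}}\Big)^{|B|-|V|}.
\end{equation}

\begin{lemma}\label{lem:noise}
If $\gamma=\gamma_*$, then~\eqref{eq:mom} holds for all extensions and all $t\in(0,1)$.
\end{lemma}
\begin{proof}
Choose a forest of $|V|$ edges of $B$ that attaches $V$ to $U$. By (P1), averaging $S_e(y)$ over either endpoint gives $1$, so the product over the forest has conditional mean $1$. On the other edges use $S_e\le L/h$, or alternatively $\int S_e\le1/h$. This gives $J_{U,B}\le(L/h)^{|B|-|V|}$ and $\int J_{U,B}\le h^{-(|B|-|V|)}$.
\end{proof}

When $\gamma>\rho$, curvature has to take the place of noise. For $P\subseteq V$, let $e(P)$ be the number of edges of $B$ inside $U\cup P$. Call the extension \emph{$\lambda$-sparse} if $e(\emptyset)=0$ and $e(P)<\lambda|P|$ for every nonempty $P\subseteq V$.

\begin{lemma}\label{lem:curv}
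In the spherical model, let $\rho<\gamma<\infty$ and $D\le r^{-1/2}$, so that $L=r^{-2}$. Let $\lambda=4/3$ and $0<t<1$, or let $\lambda=3/2$ and $0<t<1/2$. Then~\eqref{eq:mom} holds for every $\lambda$-sparse extension, with $C$ independent of $\gamma$.
\end{lemma}

\paragraph{Step 3: Separate the dense part.}
Dense subgraphs can be very informative, but they rarely occur among the inliers. We split an extension into a dense and a sparse part, as in the theory of extension statements~\cite{Sp}, and use the fractional moment only on the second.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Choose $\theta$ with $\alpha/\beta<\theta<\min\{1/2,\mu/(1+\gamma_*)\}$, and put $t=\theta/(1-\theta)<1$. Then
\[
nqw^{1+t}=n^{(1+t)(\alpha-\theta\beta)}=:n^{-\epsilon},
\qquad
\frac{L^t}{nh^{1+t}}\asymp n^{(1+t)(\theta(1+\gamma_*)-\mu)}=o(1),
\]
with $\epsilon>0$. Hence~\eqref{eq:mom} implies
\begin{equation}\label{eq:small}
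n^{|V|}q^{|B|}\sup_{X_U}\int W_U(B)^{1+t}\,dy\le\big((CD)^Cn^{-\epsilon}\big)^{|B|}.
\end{equation}
We have $Z_U(B)\ge1+W_U(B)$ and $W^2/(1+W)\le W^{1+t}$. If $\gamma=\gamma_*$, Lemma~\ref{lem:noise} therefore bounds every cost by the right side of~\eqref{eq:small}.

Now consider the sphere with $\rho<\gamma<\infty$. If $\alpha<\mu/4$, take $\lambda=4/3$. Otherwise take $\lambda=3/2$ and choose $\theta<1/3$, which~\eqref{eq:sparse} allows; then $t<1/2$. In both cases, after decreasing $\epsilon$,
\[
pm^{1/\lambda}\le n^{-\epsilon}.
\]
Given $(U,B)$, let $V_0\subseteq V$ be maximal subject to $e(V_0)\ge\lambda|V_0|$. The empty set satisfies this inequality, so $V_0$ exists. Let $U_1=U\cup V_0$, let $B_0$ be the edges inside $U_1$, and let $B_1=B\setminus B_0$. By maximality, $(U_1,B_1)$ is a $\lambda$-sparse extension unless $B_1$ is empty.

Put $\Phi=\prod_{e\in B_0}wS_e$ and $W_1=W_{U_1}(B_1)$. If $B_1\ne\emptyset$, then
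\[
W_U(B)=\E[\Phi W_1\mid X_U],\qquad Z_U(B)\ge\E[\Phi(1+W_1)\mid X_U].
\]
The Cauchy--Schwarz inequality gives
\[
W_U(B)^2/Z_U(B)\le\E[\Phi W_1^{1+t}\mid X_U].
\]
This also holds if $B_1=\emptyset$, because then $W_1=1$ and $Z_U(B)\ge W_U(B)$.

The product $\Phi W_1$ vanishes unless every node of $V_0$ is within $Dr$ of $U$. That event has probability at most $(CD^3h)^{|V_0|}$. Also $\int\Phi\,dy_{B_0}\le(p/q)^{|B_0|}$. Apply Lemma~\ref{lem:curv} and~\eqref{eq:small} to $(U_1,B_1)$, and use $|V_0|\le|B_0|/\lambda$, to obtain
\[
\cost(U,B)\le p^{|B_0|}(CD^3m)^{|V_0|}\big((CD)^Cn^{-\epsilon}\big)^{|B_1|}\le\big((CD)^Cn^{-\epsilon}\big)^{|B|}.
\]

In all cases, for $D=\lfloor n^c\rfloor$ with $c$ small, Lemma~\ref{lem:crit} applies with $\zeta^2=n^{-\epsilon/2}$ and gives~\eqref{eq:low}. The bound is uniform over finite $\gamma>\rho$. Fixing $n$ and letting $\gamma\to\infty$ proves it for noiseless alignments when the summands of $f$ are continuous. Continuous functions are dense in $L^2$ of each marginal law, which gives the general case.
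\end{proof}

\subsection{The rewiring model for class averaging}

In~\cite{SZSH}, each edge of the true neighbor graph is kept with probability $p$ and is otherwise rewired at random. For $p=o(1)$, its version with independent edges is the spherical model with $K=1$, $\rho=1-\mu$ and $\beta=\mu$. Substituting in the two theorems gives the following.

\begin{corollary}\label{cor}
In this model put $\vartheta=\min\{1/2,\mu/(2-\mu)\}$. Suppose that either the alignments are noiseless and $\mu\le1/2$, or $\gamma=\rho$ and $\mu\in(0,1)$. If $\alpha/\mu>\vartheta$, local recovery is achievable in polynomial time. If $\alpha/\mu<\vartheta$, then~\eqref{eq:low} holds.
\end{corollary}

The threshold lies below the spectral benchmark exactly when $\mu<2/3$, that is, when the number $n/m$ of distinguishable views is polynomially larger than $n^{1/3}$. The law of the graph without its alignments does not depend on $\gamma$. Taking $\gamma$ small in Theorem~\ref{thm:low} thus shows that low-degree functions of the graph alone fail whenever $\alpha/\mu<\min\{1/2,\mu\}$.

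The next result shows that the obstruction is computational. In the setting of Corollary~\ref{cor} with $\mu\le2/3$, it applies to every $\alpha>0$.

\begin{proposition}\label{prop:it}
Let $\gamma_*<\infty$ and $\alpha>\beta+\mu-1-\gamma_*$. With high probability, exhaustive search finds an edge set that differs from the set of inliers in an $o(1)$ fraction of the latter. Moreover, for some entry $x$ of $\bm M^*_{12}$ there is a nonzero $f$ with $(\E fx)^2\ge cn^{\alpha-1}\E f^2$.
\end{proposition}

\section{Conclusion and open problems}\label{sec:end}

Cycle consistency improves on both the spectral benchmark and clustering without alignments by a power of $n$. On the sphere the gain is limited by the area of a cap, even for noiseless data.

One range remains undetermined. For noiseless alignments in the rewiring model with $\mu>1/2$, we prove low-degree failure for $\alpha/\mu<1/3$ and recovery for $\alpha/\mu>\vartheta$. Nearly coincident views and overdetermined subgraphs may permit better algorithms in between. It is also open whether the threshold can be approached in nearly linear time, since the exponent of our running time grows near $\alpha_*$. Finally, alignments computed from actual images have dependent errors, which the present model leaves out.

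\appendix
\section{Important technical ingredients}\label{app:tech}

\subsection{Neighborhood sizes and the caterpillar}\label{app:basic}

For $u\sim v$, define their \emph{cell} as follows. In the flat model it is their community. On the sphere it consists of the nodes of that community within $r/2$ of the midpoint of their views. It contains $u$ and $v$, and any two of its nodes are neighbors. By Chernoff's bound, with probability $1-O(n^{-3})$ every node has between $m/2$ and $2m-1$ neighbors, and every cell has at least $cm$ nodes. For a fixed partition of $[n]$ into polylogarithmically many nearly equal groups, every cell also has at least $mn^{-o(1)}$ nodes in each group. In the analysis of the algorithms we condition on states with these properties.

\begin{lemma}\label{lem:dens}
In the caterpillar, any $s$ backbone nodes together with the roots span at most $s\ell/k$ edges. If deleting $b$ edges leaves $j$ components without a root, then $j\le bk/\ell$.
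\end{lemma}
\begin{proof}
An interval $(i,i']$ of the backbone spans, with the roots,
\[
\lfloor i'\ell/k\rfloor-\lfloor i\ell/k\rfloor-1+\one\{i=0\}\le(i'-i)\ell/k
\]
edges. Summing over maximal intervals proves the first claim. If the $j$ components without roots contain $s$ nodes in total, then $\ell-b\le(k-s)\ell/k+(s-j)\le(k-j)\ell/k$.
\end{proof}

A similar cut condition is used for the motifs of~\cite{CGV2}. We also use Janson's inequality~\cite[Theorem 2.14]{JLR}. Suppose $N$ counts the members of a family of sets that are contained in a random set with independent elements. Then $\PP\{N=0\}\le\exp(-(\E N)^2/(2\bar\Delta))$, where $\bar\Delta$ is the expected number of ordered intersecting pairs of such members, including equal pairs.

\subsection{The joint law of parallel transports}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Put $s=3$ if $\lambda=4/3$ and $s=5$ if $\lambda=3/2$. Then
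\[
\frac{\lambda}{2-\lambda}=\frac{s+1}2,\qquad (s-1)t<2 .
\]
Fix $X_U$, and let $\mathcal E$ be the event that all pairs in $B$ are neighbors. Let $\nu$ be the sub-probability law of $(\bm T_e)_{e\in B}$ on $\mathcal E$. Then $J_{U,B}=h^{-|B|}\,\nu*\varphi^{\otimes B}$. Convolution with a probability density contracts $L^{1+t}$. It therefore suffices to show that $\nu$ has a density with
\begin{equation}\label{eq:nu}
\|\nu\|_{1+t}\le(CD^5h)^{|V|}\,L^{(|B|-|V|)t/(1+t)} .
\end{equation}

\emph{Ordering the nodes.} Every nonempty $P\subseteq V$ contains a node with at most two $B$-edges into $U\cup P$, since $2e(P)<3|P|$. We can thus order $V$ so that each node $i$ has $b_i\le2$ \emph{back edges} to its predecessors, where all of $U$ counts as preceding $V$. Note that $\sum_ib_i=|B|$.

Let $\delta_ir$ be the distance from $i$ to its nearest predecessor. On $\mathcal E$ we have $0<\delta_i\le D$ almost surely. If $b_i=2$, call the endpoints of its back edges $i'$ and $i''$, and put $\eta_i=\dist(i',i'')/r$. Otherwise put $\eta_i=1$. A small $\eta_i$ makes the triangle $i'ii''$ thin and the density large. We first show that this forces some of the $\delta_i$ to be small:
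\begin{equation}\label{eq:eta}
\prod_{i\in V}\eta_i^{-1}\le\prod_{i\in V}(D/\delta_i)^s\qquad\text{on }\mathcal E .
\end{equation}

Fix $z\in(0,1]$. Form a multigraph on $U\cup V$ with one edge $i'i''$ for each $i$ such that $\eta_i<z$. Suppose $U\cup P$ spans $N\ge1$ of these edges, and let $P'$ be the corresponding $N$ nodes $i$. Their back edges are distinct, so
\[
2N\le e(P\cup P')<\lambda(|P|+N).
\]
Hence $N\le(s+1)|P|/2-1$. This is at most $s|P|$, and it is at most $s(|P|-1)$ if $|P|\ge2$.

Apply the first bound to the nodes of $V$ in components that meet $U$. All of them have $\delta_i<Dz$. Apply the second bound to each other component that has an edge. There, all nodes except the earliest have $\delta_i<Dz$. Adding gives
\[
\#\{i:\eta_i<z\}\le s\,\#\{i:\delta_i<Dz\}.
\]
Integration against $dz/z$ over $(0,1]$ proves~\eqref{eq:eta}.

\emph{Integrating one node.} Fix a box $I=\prod_{e\in B}I_e$ of arcs of length at most $r^2$. For each $i$ with $b_i=0$, fix a path in $B$ from some $u(i)\in U$ to $i$. By (P3), on $\mathcal E\cap\{(\bm T_e)\in I\}$ the rotation $\bm T_{u(i)i}$ lies in an arc $I_i'$ of length $CD^2r^2$ that depends only on $I$.

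For $\delta\le D$, let $\mathcal F_i(\delta)$ be the event that $\delta_i\le\delta$ and that each back edge $e$ of $i$ joins neighbors and has $\bm T_e\in I_e$. If $b_i=0$, also require $\dist(u(i),i)\le Dr$ and $\bm T_{u(i)i}\in I_i'$. This event involves only $i$ and its predecessors. We claim that, uniformly in the states of the predecessors,
\begin{equation}\label{eq:one}
\E_{X_i}\big[\eta_i\one_{\mathcal F_i(\delta)}\big]\le CD^4h\,\delta\,L^{b_i-1}\prod_{e\text{ back edge of }i}|I_e| .
\end{equation}
We have $\PP_{X_i}\{\delta_i\le\delta\}\le CD\delta^2h$, and the in-plane rotation of $i$ is uniform given its view and community. This proves~\eqref{eq:one} for $b_i=0$ and $b_i=1$.

Let $b_i=2$. We may assume $0<\eta_i\le2$. Use stereographic coordinates in which $i'$ is at $0$ and $i''$ is at a positive real number $\xi\asymp\eta_ir$. Let $i$ be at $z\in\mathbb C$, where $|z|\le r$. By the area formula for a spherical triangle, the angle of $\bm T_{i'i}\bm T_{ii''}\bm T_{i''i'}$ is $\pm2\arg(1+\xi z)$, with a fixed sign. Moreover
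\[
\frac{\partial}{\partial\operatorname{Im}z}\arg(1+\xi z)=\frac{\xi(1+\xi\operatorname{Re}z)}{|1+\xi z|^2}\asymp\eta_ir .
\]
The condition $\delta_i\le\delta$ restricts $\operatorname{Re}z$ to a set of length at most $CD\delta r$. By Fubini's theorem, the angle therefore has sub-probability density at most
\[
\frac{CD\delta r}{K\eta_ir}\le\frac{CD\,\delta\,hL}{\eta_i}.
\]
The angle depends only on the views, and $\bm T_{i'i}$ is uniform given the view of $i$. The same bound thus holds for the joint density of $(\bm T_{i'i},\bm T_{ii''})$. This proves~\eqref{eq:one}.

\emph{Summing over scales.} For $\bm k\in\mathbb Z_{\ge0}^V$, let $\nu_{\bm k}$ be the part of $\nu$ coming from states with $2^{-k_i-1}<\delta_i/D\le2^{-k_i}$ for all $i$. Write $|\bm k|=\sum_ik_i$. Exposing the nodes in order bounds its total mass by
\[
(CD^3h)^{|V|}\,2^{-2|\bm k|}.
\]
On this part, \eqref{eq:eta} gives $1\le2^{s(|\bm k|+|V|)}\prod_i\eta_i$. Insert this inequality in $\nu_{\bm k}(I)$, and apply~\eqref{eq:one} with $\delta=D2^{-k_i}$ from the last node to the first. The result is
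\[
\nu_{\bm k}(I)\le(CD^5h)^{|V|}\,L^{|B|-|V|}\,2^{(s-1)|\bm k|}\,|I| .
\]
This holds for all small boxes, so $\nu_{\bm k}$ has a density with the corresponding bound. Interpolating with the mass bound gives
\[
\|\nu_{\bm k}\|_{1+t}\le(CD^5h)^{|V|}\,L^{(|B|-|V|)t/(1+t)}\,2^{-|\bm k|(2-(s-1)t)/(1+t)} .
\]
Since $(s-1)t<2$, summing over $\bm k$ contributes a factor $C^{|V|}$. This proves~\eqref{eq:nu}.
\end{proof}

\section{Proof of main results}\label{app:proofs}

\subsection{Recovery above the threshold}

\begin{proof}[Proof of Lemma~\ref{lem:cat}]
\emph{Accepted pairs are correct.} Fix a labeled tuple. Consider copies in which a specified set of $b\ge1$ edges are outliers and the others are inliers. Suppose that deleting the outliers leaves $j$ components without roots.

In each such component, the first node and its label can be chosen in at most $CnL$ ways. Every other backbone node can be reached along an inlier from a node already placed, so it has at most $2m$ choices. Its label has $O(1)$ choices, because a consistent inlier $ii'$ satisfies $\|\bm T_{ii'}-g_ig_{i'}^{-1}\|\le C\omega$. A given pair with given labels is a consistent outlier with probability at most $Cq/L$. By~\eqref{eq:tau}, $q/L\le(nL)^{-k/\ell}n^{-2\epsilon}$. The expected number of these copies is therefore at most
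\[
C(nL)^j\,m^{k-j}\,p'^{\,\ell-b}\,(q/L)^b\le Cn^{\epsilon-2\epsilon b}\Big(\frac m{nL}\Big)^{bk/\ell-j}\le Cn^{-\epsilon},
\]
where the last step uses Lemma~\ref{lem:dens}.

Copies with disjoint backbones involve disjoint pairs and are independent. Hence the probability of $J_0$ disjoint copies that all contain an outlier is at most $(Cn^{-\epsilon})^{J_0}$. For large $J_0$, a union bound covers all the at most $(CnL)^{\ell}$ labeled tuples. Every accepted tuple then has a copy made of inliers. Following its path from $u_1$ to $u_2$ and using (P3) gives
\[
\dist(u_1,u_2)\le\ell r,\qquad\|g_{u_1}g_{u_2}^{-1}-\bm T_{u_1u_2}\|\le C\omega .
\]

\emph{All neighbors are accepted.} Let $u_1\sim u_2$. Choose the other roots in their cell, and use the labeling at $u_1$. From the rest of the cell take $J_0k$ disjoint groups of size $m'\asymp m$, one for each backbone position in each of $J_0$ batches. Let $N$ count the copies made of inliers in one batch. For a nonempty edge set $F$ of the caterpillar, let $k(F)$ be the number of backbone nodes it touches. Lemma~\ref{lem:dens} gives $k(F)\ge|F|k/\ell$, so
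\[
\frac{\bar\Delta}{(\E N)^2}\le\sum_{F\ne\emptyset}\big(m'^{\,k(F)}p'^{\,|F|}\big)^{-1}\le Cn^{-\epsilon/\ell}.
\]
Janson's inequality and a union bound show that, with high probability, every batch for every neighboring pair contains a copy.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Put $a=n^\alpha$, $b=n^\beta$ and $\epsilon=\min\{\alpha,2\alpha-\beta\}$, so that $(a+b)/a^2\le2n^{-\epsilon}$. Fix an integer $\ell\ge1+2/\epsilon$, and put $\Theta=a^\ell/m$. Divide the nodes into $\lceil\log^2n\rceil$ batches of $\ell-1$ nearly equal groups. For a pair $uv$ and a batch, compute
\[
\bm\Sigma=\sum\bm A_{ui_1}\bm A_{i_1i_2}\cdots\bm A_{i_{\ell-1}v},
\]
where $i_j$ ranges over group $j$ with $u$ and $v$ removed.

Let $N$ count the terms that are chains of neighbors. Outliers have mean zero. Thus $\E\bm\Sigma=\bm0$ if $N=0$, and otherwise (P3) gives
\[
\E\bm\Sigma=p^\ell N\big(\bm T_{uv}+O(\sigma+r^2)\big).
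\]
We have $N=0$ if $\dist(u,v)>\ell r$. If $u\sim v$, the chains inside their cell give $p^\ell N\ge\Theta n^{-o(1)}$.

Write each block as its mean plus a centered block, and expand. Terms with different collections of centered blocks are orthogonal. A centered block has second moment at most $C(p\one\{i\sim j\}+q)$, a kernel whose row sums are at most $C(a+b)$. Consider a maximal run of $g$ mean blocks, summed over its interior nodes. Its norm is at most $Ca^g/m$, and the row and column sums of these norms are at most $Ca^g$. Its squared norm therefore has supremum at most $Ca^{2g}/m^2$, and row and column sums at most $Ca^{2g}$.

If $j<\ell$ positions are centered, bound one run by its supremum and sum the other kernels. The contribution is at most $C\Theta^2((a+b)/a^2)^j$. If all positions are centered, it is at most $C(a+b)^\ell\le C\Theta^2n^{2-\ell\epsilon}$. Hence
\[
\E\|\bm\Sigma-\E\bm\Sigma\|_{\mathrm F}^2\le C\Theta^2n^{-\epsilon}.
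\]
Call a batch \emph{good} if $\|\bm\Sigma-\E\bm\Sigma\|_{\mathrm F}\le\Theta n^{-\epsilon/3}$. For each pair the batches are independent, and each is good with probability $1-o(1)$. With high probability, more than two thirds are good for every pair.

A batch votes for $uv$ if $\|\bm\Sigma\|_{\mathrm F}\ge\Theta n^{-\epsilon/6}$, and it then proposes $\sqrt d\,\bm\Sigma/\|\bm\Sigma\|_{\mathrm F}$. Good batches vote for all neighbors and for no pair farther apart than $\ell r$. Their proposals have error $O(n^{-\epsilon/6}+\sigma+r^2)$. Accept the pairs that receive votes from at least two thirds of the batches, and return the entrywise median of the proposals. Most of these proposals come from good batches, so~\eqref{eq:goal} holds.
\end{proof}

\subsection{Failure of low-degree estimators}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
By approximation, assume that the summands of $f$ are bounded. For a graph $H$ and $y\in G^H$, define
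\[
Z_H=\E\prod_{e\in H}(1+wS_e),\qquad\pi_H=Z_H^{-1}\,\E\Big[x\prod_{e\in H}(1+wS_e)\Big].
\]
Thus $\pi_H(y)$ is the conditional mean of $x$ given that the edges of $H$ are observed with values $y$. Define $\psi_H$ by $\pi_H=\sum_{H'\subseteq H}\psi_{H'}$.

\emph{The certificate.} Put $\Lambda_e=q(1+wS_e)$ and $\bar\Lambda_e=\int\Lambda_e\le p+q\le1/2$. Define random signed measures on $G$ by
\[
\chi_e=\one\{\bm A_e\ne\bm0\}\,\delta_{\bm A_e}-\one\{\bm A_e=\bm0\}\,\frac{\Lambda_e(y)\,dy}{1-\bar\Lambda_e},
\]
and let $u_H=\int\psi_H\prod_{e\in H}d\chi_e$. Given the states, the $\chi_e$ are independent and centered, so the $u_H$ are orthogonal. For any bounded $g$,
\[
\E\Big[\Big(\int g\,d\chi_e\Big)^2\,\Big|\,X\Big]=\int g^2\Lambda_e+\frac{(\int g\Lambda_e)^2}{1-\bar\Lambda_e}\le2\int g^2\Lambda_e .
\]
Applying this one edge at a time gives $\E u_H^2\le(2q)^{|H|}\int Z_H\psi_H^2$.

Substituting $\one\{\bm A_e=\bm0\}=1-\one\{\bm A_e\ne\bm0\}$ writes $f$ as a sum of functions $g_H$ with $|H|\le D$. Here $g_H$ depends only on the blocks in $H$ and vanishes unless they are all nonzero. If $H'\not\subseteq H$, then $\E g_Hu_{H'}=0$. If $H'\subseteq H$, then $u_{H'}=\psi_{H'}(\bm A)$ wherever $g_H\ne0$. So $u=\sum_{|H'|\le D}u_{H'}$ satisfies $\E g_Hu=\E g_H\pi_H=\E g_Hx$. By Cauchy--Schwarz,
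\begin{equation}\label{eq:dual}
(\E fx)^2=(\E fu)^2\le\E f^2\sum_{|H|\le D}(2q)^{|H|}\int Z_H\psi_H^2 .
\end{equation}

\emph{The support of $\psi$.} The function $\pi_H$ depends only on the components of $H$ that meet $\{1,2\}$. If $1$ and $2$ are not connected in $H$, apply a uniformly random symmetry to the states in the component of $1$. This preserves every $S_e$ with $e\in H$. By (P2) it averages $x$ to zero, so $\pi_H=0$. By M\"obius inversion, $\psi_H=0$ unless $H$ is connected and contains $1$ and $2$. Call such graphs \emph{admissible}.

\emph{The recursion.} We have
\[
\sum_{F\subseteq H}\E\Big[x\prod_{e\in F}wS_e\Big]=Z_H\pi_H=\sum_{F,H'\subseteq H}\psi_{H'}\,\E\prod_{e\in F}wS_e .
\]
M\"obius inversion retains the terms on the right with $F\cup H'=H$. Therefore
\[
\E\Big[x\prod_{e\in H}wS_e\Big]=\sum_{H'\subseteq H}\psi_{H'}Q_{H',H},
\qquad
Q_{H',H}=\E\Big[\prod_{e\in H'}(1+wS_e)\prod_{e\in H\setminus H'}wS_e\Big].
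\]
Since $Q_{H,H}=Z_H$ and $|x|\le1$,
\begin{equation}\label{eq:rec}
Z_H|\psi_H|\le Q_{\emptyset,H}+\sum_{H'\subsetneq H\text{ admissible}}|\psi_{H'}|\,Q_{H',H}.
\end{equation}

Let $H$ be admissible. For a term of~\eqref{eq:rec}, put $B=H\setminus H'$ and $U=V(H')$, with $U=\{1\}$ if $H'=\emptyset$. Then $(U,B)$ is an extension. With $\Phi=\prod_{e\in H'}(1+wS_e)$, we have $Q_{H',H}=\E[\Phi W_U(B)]$ and $Z_H=\E[\Phi Z_U(B)]$. Cauchy--Schwarz gives $Q_{H',H}^2/Z_H\le\E[\Phi W_U(B)^2/Z_U(B)]$, and so
\[
n^{|V|}q^{|B|}\int\frac{Q_{H',H}^2}{Z_H}\,dy_B\le\zeta^{2|B|}Z_{H'} .
\]
For nonempty $H$ put $a_H=(n^{|V(H)|-1}q^{|H|}\int Z_H\psi_H^2)^{1/2}$, and put $a_\emptyset=1$. Divide~\eqref{eq:rec} by $\sqrt{Z_H}$ and use Minkowski's inequality to get
\[
a_H\le\sum_{H'\subsetneq H}\zeta^{|H\setminus H'|}a_{H'} .
\]
There are at most $D^j$ ways to delete $j$ edges. Induction therefore gives $a_H\le(2D\zeta)^{|H|}$.

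The number of admissible graphs with $k\le D$ edges and $v$ nodes is at most $n^{v-2}(2D)^{2k}$, and $v$ takes at most $k$ values. The sum in~\eqref{eq:dual} is thus at most
\[
\frac1n\sum_{k\ge1}k\,(32D^4\zeta^2)^k\le\frac{128D^4\zeta^2}n .\qedhere
\]
\end{proof}

\subsection{Exhaustive search}

\begin{proof}[Proof of Proposition~\ref{prop:it}]
Use the labels and the consistency test of Section~\ref{sec:alg}, without subsampling. For some $\epsilon>0$ we have $\Delta:=mq/L+\log n\le n^{\alpha-2\epsilon}$. There are at most $(CnL)^s$ labeled sets of $s$ nodes. By Chernoff's bound, with probability $1-O(n^{-3})$, every labeled set of $s\le2m$ nodes spans at most $Cs\Delta$ consistent outliers. With the same probability there are $\asymp n^{1+\alpha}$ inliers.

Start with $\hat E=\emptyset$. As long as some labeled set of $1\le s\le2m$ nodes spans at least $sn^{\alpha-\epsilon}$ consistent edges outside $\hat E$, add those edges to $\hat E$. At most a $Cn^{-\epsilon}$ fraction of the added edges are outliers. At termination, the labeling at $u$ shows that the neighborhood of any node $u$ spans at most $2mn^{\alpha-\epsilon}$ inliers outside $\hat E$. Every inlier lies in at least $cm$ neighborhoods. Hence at most $Cn^{1+\alpha-\epsilon}$ inliers are missed.

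Finally put $\bm F_{ij}=\one\{ij\in\hat E\}\bm A_{ij}$ and $\bm M^*_{ij}=\one\{i\sim j\}\bm T_{ij}$. Then
\[
\sum_{i<j}\E\operatorname{Tr}(\bm F_{ij}^\top\bm M^*_{ij})\ge cn^{1+\alpha},\qquad\sum_{i<j}\E\|\bm F_{ij}\|_{\mathrm F}^2\le Cn^{1+\alpha}.
\]
By Cauchy--Schwarz over the $O(n^2)$ entries, some nonzero entry $f$ and the corresponding entry $x$ satisfy $(\E fx)^2\ge cn^{\alpha-1}\E f^2$. Relabeling the nodes makes the pair $\{1,2\}$.
\end{proof}

\end{document}
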